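# Correlated Harvests Can Make Stability a Random Event in an Energy Harvesting Relay Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a random access network in which a source and a relay with unlimited batteries send packets to a destination, and the two harvests of a slot may be positively correlated. We assume that each harvesting rate is below the node's transmission probability, and that a lone relay transmission is more likely to succeed than a lone source transmission is to be handed to the relay. For arrival rates off seven lines, the stability region is the known outer bound with a quadrant removed. In the removed part, the queues either settle into a steady state or both grow linearly, and each outcome has positive probability from every initial state. A one-time charge of $n$ units at the appropriate node makes growth exponentially unlikely in $n$. If the transmission probabilities are aggressive enough, charging both nodes in a suitable proportion instead drives the probability of growth to one.

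## I. Introduction

A node that lives on harvested energy can transmit only when its battery allows it, so the energy supply affects the timing of its transmissions as well as their number. In [1], Jeon and Ephremides studied two such nodes under slotted ALOHA and derived inner and outer bounds on the arrival rates for which the queues are stable.

In [2], Pappas, Kountouris, Jeon, Ephremides and Traganitis added network-level cooperation: one node relays packets of the other that the destination has missed. They gave an inner and an outer bound for fixed transmission probabilities. In [3], they showed that the two bounds have the same union over all transmission probabilities. All three works take the two harvesting processes to be independent.

Nodes that can overhear each other will often draw on the same light or vibration. In [4], the effect of correlated harvests on the throughput of a threshold policy was computed for two nodes. In [5], access policies were optimized for sensors that share an environment. These works do not address the stability of packet queues.

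In this paper, we keep the network of [2], allow its two harvests to be correlated, and ask whether *a finite amount of energy, supplied once, can decide the long-run behavior of the queues*. It can. Two backlogged nodes spend each energy unit soon after it arrives, so correlated harvests become collisions, and the collisions maintain the backlog. A node with a reserve transmits at times unrelated to its harvest, so the extra collisions disappear, and the energy saved maintains the reserve. Under the assumptions of Section II, and off seven lines, we identify exactly the rates in the outer bound of [2] at which both situations can last forever. Such rates can lie even in the inner bound, however weak the correlation. We have not seen this question considered before. The effect differs from the classical bistability of ALOHA [6], in which the good operating point is eventually left.

The difficulty is that the underlying Markov chain is transient even when the queues behave well, because a battery then grows without bound. In addition, as noted in [2], dummy packets consume energy, which breaks the dominant system argument of [7]. We use induced chains [8] in the compactified form of [9], together with the discrete-time Burke theorem [10]. It is known that a walk in an orthant can escape in more than one direction [11], and that some coordinates of a transient chain can converge in law [12]. Our contribution is to show that harvest correlation makes stability itself depend on such a random choice, and to determine when this happens.

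Section II describes the model and Section III states the results. Section IV contains the proofs, and Section V concludes.

## II. System Model

Time is slotted. The source $S$ and the relay $R$ have packet queues $Q_S,Q_R$ and batteries $B_S,B_R$, all unlimited. We write $Q=(Q_S,Q_R)$, $|Q|=Q_S+Q_R$ and $X=(Q_S,Q_R,B_S,B_R)$. The initial state is deterministic.

Node $i$ is *active* if $Q_i>0$ and $B_i>0$. An active node transmits with probability $q_i$, at the cost of one energy unit. Simultaneous transmissions both fail. A lone transmission of $R$ reaches the destination with probability $b=p_{RD}$. A lone transmission of $S$ reaches the destination with probability $p_{SD}$, and is handed to the queue of $R$ with probability $\alpha=(1-p_{SD})p_{SR}$. It therefore leaves $S$ with probability $a=p_{SD}+\alpha$.

At the end of a slot, node $i$ receives a new packet with probability $\lambda_i$ and harvests $H_i\in\{0,1\}$ energy units, where $\mathbb E H_i=\delta_i$. All these random variables are i.i.d. over time and independent of each other, except that $H_S$ and $H_R$ in the same slot may be dependent. This is our only change to the model of [2].

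Throughout, we assume that $\lambda_S,\lambda_R,p_{SD},p_{SR},p_{RD}\in(0,1)$ and
$$0<\delta_i<q_i<1\quad(i=S,R),\qquad \operatorname{Cov}(H_S,H_R)\ge0,\qquad \theta:=\alpha/b<1. \tag{1}$$
The first condition says that a backlogged node is limited by energy. The last holds, for example, if $p_{RD}\ge p_{SR}$.

As in [2], the network is *stable* if, for both nodes, $F_i(x)=\lim_{t\to\infty}\Pr(Q_i(t)<x)$ exists and $F_i(\infty)=1$.

The nodes need lone transmissions at the rates
$$\rho_S=\lambda_S/a,\qquad \rho_R=\lambda_R/b+\theta\rho_S .$$
In this notation, the bounds of [2] on $\lambda=(\lambda_S,\lambda_R)$ are
$$\mathcal R_{inner}=\{\rho_S<\delta_S(1-\delta_R),\ \rho_R<\delta_R(1-\delta_S)\}$$
and $\mathcal R=\mathcal R_S\cup\mathcal R_R\supseteq\mathcal R_{inner}$. Here, with $j$ denoting the node other than $i$,
$$\mathcal R_i=\Big\{\frac{\rho_i}{\delta_i}+\frac{\rho_j}{1-\delta_i}<1,\ \ \rho_j<\delta_j(1-\delta_i)\Big\}.$$

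When both queues are saturated, $(B_S,B_R)$ is a positive recurrent chain. Let
$$c^*=q_Sq_R\Pr(B_S>0,B_R>0)$$
be its stationary collision probability. The saturated queues grow at the rates $\lambda_i-\lambda_i^*$, where
$$\lambda_S^*=a(\delta_S-c^*),\qquad \lambda_R^*=b(\delta_R-c^*)-\alpha(\delta_S-c^*).$$
Define the quadrant
$$\mathcal N=\{\lambda_S>\lambda_S^*,\ \lambda_R>\lambda_R^*\}.$$

The *surplus* $s_i=\delta_i-\rho_i$ is the energy per slot that node $i$ can afford to lose in collisions. We call $\lambda$ *generic* if it lies on none of the seven lines
$$s_S=s_R,\qquad \lambda_S=\lambda_S^*,\qquad \lambda_R=\lambda_R^*,$$
$$\frac{\rho_S}{z}+\frac{\rho_R}{1-z}=1,\qquad z\in\{\delta_S,\,1-\delta_R,\,q_S,\,1-q_R\}.$$
For generic $\lambda$, let $f$ be the node with the larger surplus and $g$ the other node. We consider two events:

- the network *survives* if $|Q(t)|=O(\log t)$ and $B_f(t)\to\infty$;
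- the network *collapses* if $Q_i(t)/t\to\lambda_i-\lambda_i^*>0$ for both nodes.

## III. Main Results

The first proposition shows that the quadrant can cut into both bounds as soon as the harvests are correlated.

**Proposition III.1.** *Assume (1). If $H_S$ and $H_R$ are independent, then $c^*=\delta_S\delta_R$ and $\mathcal R\cap\mathcal N=\emptyset$. If their covariance is positive, then $c^*>\delta_S\delta_R$. In that case $\mathcal R_{inner}\cap\mathcal N$ is a nonempty open set whenever $\lambda_R^*\ge0$, and in particular whenever $\delta_R\ge\delta_S$.*

*Proof.* See Section IV-A.

The next proposition is our main result.

**Proposition III.2.** *Assume (1), let $\lambda$ be generic, and take any initial state.*

*(a) If $\lambda\in\mathcal R\setminus\mathcal N$, the network survives almost surely.*

*(b) If $\lambda\in\mathcal R\cap\mathcal N$, the network almost surely either survives or collapses, and both events have positive probability.*

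*(c) If $\lambda\notin\mathcal R$, then $\liminf_t Q_g(t)/t>0$ with positive probability.*

*In cases (a) and (b) there is a probability law $\pi$, which depends neither on the initial state nor on the harvest covariance, such that*
$$\lim_{t\to\infty}\Pr(Q(t)\in U)=\Pr(\text{survival})\,\pi(U) \tag{2}$$
*for every set $U$ on which at least one queue is bounded. Hence, for generic $\lambda$, the network is stable if and only if $\lambda\in\mathcal R\setminus\mathcal N$.*

*Proof.* See Sections IV-D and IV-E.

In case (b), the limits $F_i$ exist but $0<F_i(\infty)<1$. The last proposition shows how the initial charge controls this number.

**Proposition III.3.** *Assume (1), let $\lambda\in\mathcal R\cap\mathcal N$ be generic, and fix the initial queues.*

*(a) If $B_g(0)$ is fixed and $B_f(0)=n$, then $\Pr(\text{collapse})=e^{-\Theta(n)}$ as $n\to\infty$.*

*(b) Suppose that both queues grow while both nodes are active, that is,*
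$$u_S:=\lambda_S-aq_S(1-q_R)>0,\qquad u_R:=\lambda_R+\alpha q_S(1-q_R)-bq_R(1-q_S)>0 .$$
*If $B_i(0)=\lceil n(q_i-\delta_i)\rceil$ for both nodes, then $\Pr(\text{collapse})\to1$ as $n\to\infty$.*

*Proof.* See Section IV-F.

**Example.** Let $H_S=H_R$, $\delta_S=\delta_R=1/2$ and $q_S=q_R=0.99$. Then $\mathcal R$ is the triangle $\rho_S+\rho_R<1/2$. Both batteries are nonempty after a harvest, so $c^*\ge0.99^2/2>0.49$. Every point of the triangle with $\lambda_S\ge0.01a$ and $\lambda_R\ge0.01b$ therefore lies in $\mathcal N$, and it also has $u_S,u_R>0$.

Thus both outcomes are possible at all generic points of the triangle outside two thin strips along the axes. At these points, giving $n$ units to the node with the smaller $\rho_i$ makes collapse exponentially unlikely. Giving $n$ units to each node makes its probability tend to one.

## IV. Analysis

Define the workloads $W_S=Q_S/a$ and $W_R=Q_R/b+\theta W_S$. A lone transmission of node $i$ lowers $W_i$ by one on average and leaves the other workload unchanged on average. Put $\tau_i=q_i\mathbf 1\{i\text{ is active}\}$. Given the current state, the mean increments of $W_i$ and $B_i$ are, respectively,
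$$\rho_i-\tau_i+\tau_S\tau_R\qquad\text{and}\qquad\delta_i-\tau_i. \tag{3}$$
With $k_S=(1-\theta)/a>0$ and $k_R=1/b$, define
$$Z=(B_f-W_f)-(B_g-W_g)=B_f-B_g+k_gQ_g-k_fQ_f. \tag{4}$$
By (3), the mean increment of $Z$ equals $\Delta:=s_f-s_g>0$ in every state. This expresses the fact that a collision costs both nodes the same energy.

For $z\in(0,1)$ let
$$V_z=\frac{W_g}{z}+\frac{W_f}{1-z},\qquad \varepsilon(z)=1-\frac{\rho_g}{z}-\frac{\rho_f}{1-z}.$$
Each $V_z$ is a linear combination of $Q_S$ and $Q_R$ with positive coefficients, and $\varepsilon$ is concave. We abbreviate $y=\delta_g$.

**Lemma IV.1.** *We have $\lambda\in\mathcal R$ if and only if $\varepsilon(y)>0$. In that case $\rho_f<\delta_f(1-y)$.*

*Proof.* The inequality $\varepsilon(y)>0$ is the first condition in $\mathcal R_g$, and it is equivalent to $y\rho_f<(1-y)s_g$. It implies $\rho_f/(1-y)<\rho_f+s_g<\delta_f$, which is the second condition. So $\mathcal R_g$ is described by $\varepsilon(y)>0$.

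If $\lambda\in\mathcal R_f$, then $s_f>s_g>y\delta_f$. Hence $\rho_f<\delta_f(1-y)$ and $y\rho_f<(1-y)y\delta_f<(1-y)s_g$. ∎

By (1), the harvests $(0,0)$ and $(1,1)$ both have positive probability. So each of the following one-slot *moves*, with nothing else changing, has probability at least some $p_0>0$:

- (M1) a packet joins a chosen queue;
- (M2) both batteries gain a unit;
- (M3) a chosen active node loses a unit in a failed transmission;
- (M4) a chosen active node spends a unit and delivers a packet to the destination.

A slot in which nothing changes is also possible. These moves give all the irreducibility and aperiodicity statements used below.

### A. The Saturated Network

*Proof of Proposition III.1.* Under saturation, $B_i(t+1)=G_i(t)+H_i(t)$, where $G_i=(B_i-\xi_i)^+$ and $\xi_i$ is the transmission coin of node $i$. In steady state $\Pr(B_i>0)=\delta_i/q_i$. Independent harvests therefore give $c^*=\delta_S\delta_R$.

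By Loynes' construction [13], the stationary $G_i(t)$ is a nondecreasing function of the earlier harvests and of the variables $-\xi_i$. Two binary variables with nonnegative covariance are associated, and so is a union of independent associated families [14]. Hence
$$\Pr(G_S=G_R=0)\ge\Pr(G_S=0)\Pr(G_R=0)>0 .$$
If the covariance is positive, then also $\Pr(H_S=H_R=0)>(1-\delta_S)(1-\delta_R)$. Multiplying the two inequalities shows that the events $\{B_S=0\}$ and $\{B_R=0\}$ are strictly positively correlated. So are their complements, and $c^*>\delta_S\delta_R$.

At $\lambda=\lambda^*$ we have $\rho_i=\delta_i-c^*$ for both nodes, and in $\mathcal N$ both $\rho_i$ are larger. If $c^*=\delta_S\delta_R$, this violates the second condition of each $\mathcal R_i$. If $c^*>\delta_S\delta_R$, then $\lambda^*$ satisfies the strict inequalities that define $\mathcal R_{inner}$, and so do all nearby points. Those in $\mathcal N$ have positive coordinates when $\lambda_R^*\ge0$, because $c^*\le q_R\delta_S$ gives $\lambda_S^*>0$. Finally, $\delta_R\ge\delta_S$ and $b>\alpha$ imply $\lambda_R^*>0$. ∎

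### B. Regimes

We now allow any coordinate of $X$ to equal $\infty$. An infinite coordinate stays infinite. Its *increment* in a slot is the change it would undergo if it were large and finite. For a linear function $L$ of the coordinates, $L[t]$ denotes the sum of its increments over the first $t$ slots.

The extended chain is Feller on the compact space $\{0,1,\dots,\infty\}^4$. The mean increment of $L$ is continuous on this space, since it depends only on which coordinates are zero.

A *regime* is an invariant probability law under which a fixed set of coordinates is infinite and the others are finite. Every invariant law is a finite mixture of regimes. The *drift* $\dot L$ is the mean increment of $L$ under the law. In a regime, each node has one of four types:

| | $B_i=\infty$ | $B_i<\infty$ |
|---|---|---|
| $Q_i=\infty$ | hot | starved |
| $Q_i<\infty$ | rich | balanced |

Let $x_i=\mathbb E\tau_i\le q_i$ and $c=\mathbb E\tau_S\tau_R$. A finite coordinate has zero drift, because it is stationary with bounded increments. So $x_i=\delta_i$ if $B_i$ is finite. If $i$ is hot, then $x_i=q_i$ and $\dot B_i=\delta_i-q_i<0$. From (3),
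$$\dot V_z=-\varepsilon(z)+\frac{(z-x_g)(1-z-x_f)+(c-x_fx_g)}{z(1-z)}. \tag{5}$$

**Lemma IV.2.** *(i) The following holds almost surely for all $0\le t_1<t_2$. If the empirical law of $X(t)$ over $nt_1\le t<nt_2$ converges to $\mu$ along a sequence $n\to\infty$, then $\mu$ is invariant, and the average increment of $L$ over these slots converges to its drift under $\mu$.*

*(ii) Suppose that the coordinates in a set $I$ are initially infinite, and that $\dot L>0$ in every regime in which they are infinite. Then $\liminf_t L[t]/t>0$ almost surely.*

*(iii) Suppose that the coordinates $X_j$, $j\in I$, are initially infinite and that $\inf_tX_j[t]>-\infty$ almost surely. Replace their initial values by finite values of at least $m$, keeping the same driving variables. Then all increments are unchanged forever, on an event whose probability tends to one as $m\to\infty$.*

*Proof.* Let $P$ be the transition operator. For (i), apply the strong law for bounded martingale differences to the centered increments of the coordinates, and to $\phi(X(t+1))-P\phi(X(t))$ for $\phi$ in a countable dense set of continuous functions.

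If the conclusion of (ii) failed, compactness and (i) would give an invariant law with $I$ infinite and $\dot L\le0$. For (iii), use the event that $\inf_tX_j[t]>-m$ for all $j\in I$. ∎

The next lemma shows that a reserve at one node hides the correlation.

**Lemma IV.3.** *If a node is hot, or if one node is starved and the other is rich, then $c=x_Sx_R$. If both are starved, then $c=c^*$ and $\dot Q_i=\lambda_i-\lambda_i^*$.*

*Proof.* A hot node has constant $\tau_i$, and the case of two starved nodes is the definition of $c^*$.

Let $i$ be starved and $j$ rich, and let $T_i$ indicate a transmission of $i$. With $r=\delta_i(1-q_i)/(q_i(1-\delta_i))$, the stationary law of $B_i$ is
$$\Pr(B_i=0)=(1-r)(1-\delta_i),\qquad \Pr(B_i=n)=\frac{\delta_i}{q_i}(1-r)r^{n-1}\quad(n\ge1).$$
Under this law, for $n\ge0$,
$$\Pr(T_i=1,\,B_i-T_i=n)=\delta_i(1-r)r^n,$$
$$\Pr(T_i=0,\,B_i-T_i=n)=(1-\delta_i)(1-r)r^n .$$
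So $B_i(t+1)$ is independent of $T_i(t)$, as in [10].

Start the chain $(B_i,Q_j)$ with $B_i$ stationary and $Q_j=0$. The value $Q_j(t+1)$ is determined by $Q_j(t)$, $T_i(t)$, the coin of $j$, and the arrival and channel variables. It does not involve $H_j$, since $B_j=\infty$. By induction, $B_i(t)$ is stationary and independent of $Q_j(t)$ for every $t$.

This chain is irreducible, and the regime is an invariant law for it. Its time-averaged laws therefore converge to the regime, in which $B_i$ and $Q_j$ are thus independent. ∎

**Lemma IV.4.** *Consider the regimes in which $g$ is starved. Their drifts are determined by the type of $f$.*

*(i) If $\varepsilon(y)<0$, then $\dot Q_g>0$ in all of them.*

*(ii) If $\varepsilon(y)>0$, then $\dot Q_f<0$ when $f$ is hot, $\dot Q_g<0<\dot B_f$ when $f$ is rich, and $f$ cannot be balanced.*

*Proof.* Here $x_g=y$ and $\dot B_g=0$, so (4) gives
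$$\dot B_f+k_g\dot Q_g-k_f\dot Q_f=\Delta. \tag{6}$$
By (5) and Lemma IV.3, $\dot V_y=-\varepsilon(y)$ if $f$ is hot or rich. If $f$ is starved, then $\dot V_y\ge-\varepsilon(y)$, because $c^*\ge\delta_S\delta_R$. When $Q_f$ is finite, these relations and the zero drift of finite coordinates determine all drifts. When $Q_f$ is infinite, (3) and Lemma IV.3 do so.

Unless $f$ is rich, we have $\dot B_f\le0$ and hence
$$k_g\dot Q_g>k_f\dot Q_f. \tag{7}$$

(i) If $f$ is balanced, (7) gives the claim. Otherwise $\dot V_y>0$, so some queue has positive drift. If $f$ is rich, this queue is $Q_g$. If $f$ is hot or starved, (7) shows that $\dot Q_g>0$.

(ii) If $f$ is hot and $\dot Q_f\ge0$, then (7) gives $\dot Q_g>0$, contradicting $\dot V_y<0$. If $f$ is rich, then $\dot V_y<0$ gives $\dot Q_g<0$, and (6) gives $\dot B_f>0$.

It follows that $B_f-MQ_f-M'B_g$ has positive drift in every regime with $Q_g=B_f=\infty$, if we choose first $M$ and then $M'$ large enough. Start with exactly these two coordinates infinite. Since $Q_f[t]$ and $B_g[t]$ are bounded below, Lemma IV.2(ii) gives $B_f[t]\to\infty$ almost surely.

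Now let only $Q_g$ be infinite. From any state, moves (M2) and (M3) lead to a state with the same $Q_f$, with $B_g=0$, and with $B_f$ as large as we wish. By Lemma IV.2(iii), $B_f$ then tends to infinity with positive probability. All these states are therefore transient, and they carry no invariant law. ∎

### C. The Network with One Inexhaustible Battery

In this subsection $\lambda\in\mathcal R$ is generic. Call a regime *regular* if $B_f=\infty$ or $g$ is hot.

**Lemma IV.5.** *There are $z\in(0,1)$ and $\kappa\ge0$ such that $V=V_z+\kappa B_g$ has negative drift in every regular regime with $V=\infty$, where $0\cdot\infty=0$. In particular, $\dot V\le0$ in every regular regime.*

*Proof.* In a regular regime with an infinite queue, Lemma IV.3 gives $c=x_fx_g$. Moreover, either $Q_g=\infty$ and $x_g\in\{y,q_g\}$, or $Q_g$ is finite and $f$ is hot. If exactly one queue is infinite, then $\dot V_z$ has the sign of that queue's drift, for every $z$.

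The set $J=\{\varepsilon>0\}$ is an open interval containing $y$. It also contains $z_0=1-\rho_f/(1-y)$, because $\varepsilon(z_0)=y\,\varepsilon(y)/z_0$. Lemma IV.1 gives $z_0>1-\delta_f$. As $\lambda$ is generic, one of the following three cases applies.

*Case 1: $\varepsilon(1-q_f)>0$.* Take $\kappa=0$ and $z\in J$ with $z<\min(y,1-q_f)$. If $Q_g=\infty$, then $z-x_g<0<1-z-x_f$, so (5) is negative. Otherwise $f$ is hot, only $Q_f$ is infinite, and $\dot V_{1-q_f}=-\varepsilon(1-q_f)<0$.

*Case 2: $\varepsilon(q_g)>0$.* Take $\kappa=0$ and $z\in J$ with $z>\max(q_g,1-\delta_f)$. If $Q_f=\infty$, then $x_f\ge\delta_f$, so $1-z-x_f<0<z-x_g$ and (5) is negative. Otherwise only $Q_g$ is infinite, $x_g\in J$, and $\dot V_{x_g}=-\varepsilon(x_g)<0$.

*Case 3: $\varepsilon(1-q_f)<0$ and $\varepsilon(q_g)<0$.* The point $1-q_f$ lies outside $J$ and below $z_0$, hence below $y$. Take $z=y$ and $\kappa=(q_f-1+y)/(y(1-y))>0$. If a queue is infinite, then (5) and $\dot B_g=y-x_g$ give
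$$\dot V=-\varepsilon(y)+\frac{(y-x_g)(q_f-x_f)}{y(1-y)}\le-\varepsilon(y)<0,$$
since $x_g\ge y$ or $x_f=q_f$.

The only other regular regime with $V=\infty$ would have both nodes rich. We show that it does not exist. When both nodes are hot, $\dot V_{q_g}=-\varepsilon(q_g)>0$, so some node $i$ has $\dot Q_i>0$. When this node is hot and the other is rich, (5) again gives $\dot Q_i>0$: use $V_{q_g}$ if $i=g$, and $V_{1-q_f}$ if $i=f$. By Lemma IV.2(ii) and (iii), the irreducible chain $Q$ with both batteries infinite is transient. ∎

We call the chain with $B_f=\infty$ and the other three coordinates finite the *mains network*. It is irreducible and aperiodic. Its evolution does not involve $H_f$, so it does not depend on the harvest covariance.

**Lemma IV.6.** *In the mains network, from any initial state, there are constants $C,\eta>0$ such that, for all $t,n\ge0$,*
$$\Pr(|Q(t)|\ge n)\le Ce^{-\eta n},\qquad \Pr\big(\inf_tB_f[t]\le-n\big)\le Ce^{-\eta n}. \tag{8}$$
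*Moreover, $Q(t)$ converges in law to a probability law $\pi$ that does not depend on the initial state.*

*Proof.* We first claim that, for some $\ell$, $\mathbb E_{\mathbf x}V[\ell]\le-1$ at every state $\mathbf x$ with $V(\mathbf x)\ge\ell^2$. Otherwise, choose a violating state $\mathbf x_\ell$ for each $\ell$. The laws $\ell^{-1}\sum_{t<\ell}\Pr_{\mathbf x_\ell}(X(t)\in\cdot)$ have a limit point. It is invariant, is carried by $\{B_f=\infty,\,V=\infty\}$, and has $\dot V\ge0$. This contradicts Lemma IV.5.

Since increments are bounded, a Taylor expansion as in [15] gives, for small $\eta>0$,
$$\mathbb Ee^{\eta V(X(t+\ell))}\le(1-\eta/2)\,\mathbb Ee^{\eta V(X(t))}+C .$$
These moments are therefore bounded in $t$. This proves the first bound in (8), with $C$ and $\eta$ allowed to change from line to line.

By (4), $B_f[t]\ge Z[t]-k_gQ_g(t)-C_0$, where $C_0=B_g(0)+k_fQ_f(0)$. So $B_f[t]\le-n$ requires
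$$Z[t]-\Delta t\le C_0-\tfrac12(n+\Delta t)\qquad\text{or}\qquad k_gQ_g(t)\ge\tfrac12(n+\Delta t).$$
By Azuma's inequality and the first bound, each event has probability at most $Ce^{-\eta(n+t)}$. Summing over $t$ proves the second bound.

If the mains network is positive recurrent, convergence is immediate. Otherwise we argue in the spirit of [12]. Each state has probability tending to zero, and $Q(t)$ is tight, so $B_g(t)\to\infty$ in probability. Let $P_\infty$ be the transition kernel of $Q$ when both batteries are infinite. For fixed $m$, as $t\to\infty$,
$$\Pr(Q(t+m)=\mathbf n)=\mathbb E\,P_\infty^m(Q(t),\mathbf n)+o(1).$$
This kernel is irreducible and aperiodic, so $P_\infty^m(\mathbf n',\mathbf n)$ has a limit $\pi(\mathbf n)$ that does not depend on $\mathbf n'$. Tightness now gives $\Pr(Q(t)=\mathbf n)\to\pi(\mathbf n)$ and shows that $\pi$ has total mass one. ∎

We return to the original network. Let $E_m=\{B_f(t)>0\text{ for all }t\ge m\}$ and $E=\bigcup_mE_m$.

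**Lemma IV.7.** *Up to a null set, $E$ is the event of survival. For every set $U$, $\Pr(E,\,Q(t)\in U)\to\Pr(E)\pi(U)$.*

*Proof.* On $E_m$, the queues from time $m$ onward equal the queues $Q^{(m)}$ of the mains network started from $X(m)$. By (8) and the Borel–Cantelli lemma, $|Q(t)|=O(\log t)$ almost surely on $E$. Then $B_f\ge Z-k_gQ_g\to\infty$. Conversely, survival implies $E$.

Choose events $E'_m$, determined by the first $m$ slots, with $\Pr(E_m'\,\triangle\,E)\to0$. The Markov property and Lemma IV.6 give
$$\lim_{t\to\infty}\Pr(E'_m,\,Q^{(m)}(t)\in U)=\Pr(E'_m)\pi(U).$$
The probability on the left differs from $\Pr(E,\,Q(t)\in U)$ by at most $\Pr(E'_m\triangle E)+\Pr(E\setminus E_m)$. Now let $m\to\infty$. ∎

### D. Sufficient Conditions

Fix a sample path on which Lemma IV.2(i) holds. A *fluid limit* $\bar X$ is a locally uniform limit of $X(\lfloor nt\rfloor)/n$ along a sequence $n\to\infty$. Bounded increments ensure that every sequence has a subsequence with such a limit. Each fluid limit is Lipschitz, with $\bar X(0)=0$ and $\bar Z(t)=\Delta t$.

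Let $\bar X$ be differentiable at $t>0$. Then its derivative is a mixture of drifts of regimes in which every coordinate with $\bar X_j(t)>0$ is infinite. To see this, apply Lemma IV.2(i) on $[t,t']$, let $t'\downarrow t$, and take a limit point of the resulting invariant laws. If $B_S+B_R\to\infty$ on the sample path, each regime in the mixture also has an infinite battery. Both properties pass to the limit because they define closed sets of states.

Call $t>0$ *dry* if $\bar B_S(t)=\bar B_R(t)=0$. From (4) and $\bar Z(t)=\Delta t$ we obtain, for all $t>0$,
$$\bar B_f(t)>0\quad\text{or}\quad\bar Q_g(t)>0, \tag{9}$$
$$\bar V(t)=0\ \Longrightarrow\ \bar B_f(t)\ge\Delta t. \tag{10}$$
By (9), a regime in the mixture is regular whenever it has an infinite battery. Lemma IV.5 therefore gives
$$\bar V'(t)\le0\quad\text{at almost every }t\text{ that is not dry}. \tag{11}$$
If $B_S+B_R\to\infty$, the same inequality holds at almost every $t$, and so $\bar V\equiv0$.

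Whenever all fluid limits have $\bar V\equiv0$, (10) gives $\liminf_tB_f(t)/t\ge\Delta$, so $E$ occurs. Together with Lemma IV.7, this proves the following.

**Lemma IV.8.** *For generic $\lambda\in\mathcal R$, the network survives almost surely on the event $\{B_S(t)+B_R(t)\to\infty\}$.*

*Proof of Proposition III.2(a).* By (11), it suffices to show that no fluid limit has a dry time.

When both nodes are starved, $\dot Q_f>0$ would imply $\dot Q_g>0$ by (7), and hence $\lambda\in\mathcal N$. As $\lambda$ is generic, $\dot Q_f<0$ in this regime. With Lemma IV.4(ii), every regime in which $g$ is starved therefore satisfies
$$\dot Q_f<0,\qquad\text{or}\qquad \dot Q_f=0\ \text{ and }\ \dot Q_g<0. \tag{12}$$

Suppose that $t_0$ is dry. Then $\bar Q_g(t_0)>0$ by (9). Let $t_1\le\infty$ be the next zero of $\bar Q_g$. On $[t_0,t_1)$, node $g$ is hot or starved in every regime of the mixture, so $\bar B_g$ is nonincreasing and stays at zero. Since a hot node has negative battery drift, only regimes with $g$ starved appear at almost every time in this interval.

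By (12), $\bar Q_f$ is nonincreasing on $[t_0,t_1)$, and for large $M$ the function $\bar Q_g+M\bar Q_f$ decreases there at a rate bounded away from zero. Hence $t_1\le Ct_0$, for a constant $C$ that does not depend on $t_0$.

By (9), $\bar B_f(t_1)>0=\bar B_f(t_0)$. As $\bar B_f$ cannot increase while $\bar Q_f>0$, the nonincreasing function $\bar Q_f$ has reached zero by time $t_1$. So $\bar Q_f$, $\bar Q_g$ and $\bar B_g$ all vanish at $t_1$, and $\bar V(t_1)=0$.

The dry times form a closed subset of $(0,\infty)$ that does not contain $t_1$. At a first dry time after $t_1$, (11) would give $\bar V=0$, contradicting (10). We have shown that if $t_0$ is dry, then no time after $Ct_0$ is dry.

If there were any dry times, they would thus be bounded away from zero, and there would be a first one. At that time $\bar V=0$ by (11), again contradicting (10). ∎

### E. Necessary Conditions and the Two Outcomes

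*Proof of Proposition III.2(b).* Start with both queues infinite and with finite batteries $\beta=(\beta_S,\beta_R)$. The battery pair is positive recurrent, so $Q_i[t]/t\to\lambda_i-\lambda_i^*>0$ almost surely.

By Lemma IV.2(iii), there is an $m(\beta)$ such that the original network collapses with probability at least $1/2$ when its batteries are $\beta$ and both queues are at least $m(\beta)$. Using move (M1), we obtain
$$\Pr\nolimits_{\mathbf x}(\text{collapse})\ge h(\beta):=\tfrac12p_0^{2m(\beta)}>0 \tag{13}$$
for every state $\mathbf x$ with batteries $\beta$, whatever its queues.

By Lévy's zero–one law, $\Pr_{X(t)}(\text{collapse})\to0$ almost surely on the event that the network does not collapse. By (13), each battery pair is then visited only finitely often. So $B_S+B_R\to\infty$, and the network survives by Lemma IV.8.

It remains to show that survival has positive probability. By (8) and Lemma IV.7, if $B_f(0)=n$ and the other three initial coordinates are fixed, then
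$$\Pr(\text{survival})\ge1-Ce^{-\eta n}. \tag{14}$$
From any state, add a packet to $Q_g$ by (M1), apply (M2) many times, and empty $B_g$ by (M3). This makes $B_f$ as large as we wish, while the other three coordinates do not depend on the number of (M2) moves. Now apply (14). ∎

Formula (2) follows from Lemma IV.7, since in cases (a) and (b) both queues tend to infinity almost surely outside $E$.

*Proof of Proposition III.2(c).* Lemma IV.1 and genericity give $\varepsilon(y)<0$. By Lemma IV.4(i), for large $M$ the function $Q_g-MB_g$ has positive drift in every regime with $Q_g=\infty$.

Replace the initial value of $Q_g$ by $\infty$. Since $B_g[t]$ is bounded below, Lemma IV.2(ii) gives $\liminf_tQ_g[t]/t>0$ almost surely. In the original network, move (M1) makes $Q_g$ as large as we wish without changing the other coordinates. Lemma IV.2(iii) completes the proof. ∎

### F. The Effect of the Initial Charge

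*Proof of Proposition III.3(a).* The upper bound is (14). For the lower bound, add a packet to $Q_f$ by (M1) and empty $B_f$ by $n$ moves (M3). The resulting battery pair $\beta$ does not depend on $n$, and (13) gives $\Pr(\text{collapse})\ge p_0^{n+1}h(\beta)$. ∎

*Proof of Proposition III.3(b).* Fix $\gamma>0$. When both nodes are hot, the accumulated queue increments form a random walk with drift $(u_S,u_R)$. Choose $K$ such that both coordinates of this walk stay above $-K$ forever with probability at least $1-\gamma$.

Consider first the network with both queues infinite and with initial batteries $n(q_i-\delta_i)+O(1)$. Put $\zeta=\min(u_S,u_R)/20$ and $t_n=\lfloor(1-\zeta)n\rfloor$. By the law of large numbers, the following hold with probability tending to one:

- both batteries stay positive until $t_n$, so the queue increments follow the walk above;
- $B_S(t_n)+B_R(t_n)\le2\zeta n$;
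- $Q_i[t_n]\ge10\zeta n$ for both nodes.

From time $t_n$, compare this process with a copy restarted from empty batteries and driven by the same variables. The batteries of the copy never exceed those of the process. Each slot in which a node's transmissions differ lowers its battery gap by one. So transmissions differ in at most $2\zeta n$ slots, and each such slot changes a queue increment by at most two.

The accumulated queue increments of the copy have an almost surely finite infimum, because $\lambda\in\mathcal N$, and the law of this infimum does not depend on $n$. Hence, with probability tending to one, $Q_i[t]>0$ for both nodes and all $t\ge t_n$. Altogether, $\inf_tQ_i[t]>-K$ for both nodes with probability at least $1-\gamma-o(1)$. The original network, started with such batteries and with both queues at least $K$, therefore collapses with at least this probability.

Finally, start from the given queues, and let $\sigma$ be the first time at which both are at least $K$. By (M1), $\Pr(\sigma>2Km)\le(1-p_0^{2K})^m$ for all $m$, uniformly in $n$. Each battery changes by at most $\sigma$ before that time. The strong Markov property gives $\liminf_n\Pr(\text{collapse})\ge1-\gamma$, and $\gamma$ was arbitrary. ∎

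## V. Conclusion

Under assumption (1) and off seven lines, we determined the stability region of the energy harvesting source–relay network with nonnegatively correlated harvests. It is the outer bound of [2] minus the quadrant above the saturated throughput point. In the removed part, survival and collapse both have positive probability, and a one-time charge of $\Theta(\log(1/\gamma))$ units at the node with the larger surplus lowers the probability of collapse to $\gamma$. Independence of the harvests makes this part empty.

We have not treated the seven critical lines, negatively correlated harvests, or relays with $\alpha\ge b$. Outside $\mathcal R$ we proved linear growth with positive probability, and whether it is almost sure remains open.

## References

[1] J. Jeon and A. Ephremides, "On the stability of random multiple access with stochastic energy harvesting," arXiv:1112.5995.

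[2] N. Pappas, M. Kountouris, J. Jeon, A. Ephremides, and A. Traganitis, "Network-level cooperation in energy harvesting wireless networks," in *Proc. IEEE GlobalSIP*, 2013; arXiv:1309.1585.

[3] N. Pappas, M. Kountouris, J. Jeon, A. Ephremides, and A. Traganitis, "Effect of energy harvesting on stable throughput in cooperative relay systems," arXiv:1502.01134.

[4] M. S. H. Abad, D. Gündüz, and O. Ercetin, "Energy harvesting wireless networks with correlated energy sources," arXiv:1902.04890.

[5] N. Michelusi and M. Zorzi, "Optimal adaptive random multiaccess in energy harvesting wireless sensor networks," arXiv:1410.4218.

[6] A. B. Carleial and M. E. Hellman, "Bistable behavior of ALOHA-type systems," *IEEE Trans. Commun.*, vol. 23, 1975.

[7] R. Rao and A. Ephremides, "On the stability of interacting queues in a multiple-access system," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[8] G. Fayolle, V. A. Malyshev, and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

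[9] P. J. Hunt and T. G. Kurtz, "Large loss networks," *Stochastic Process. Appl.*, vol. 53, 1994.

[10] J. Hsu and P. J. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Trans. Commun.*, vol. 24, 1976.

[11] V. A. Malyshev, "Networks and dynamical systems," *Adv. Appl. Probab.*, vol. 25, 1993.

[12] I. Adan, S. Foss, S. Shneer, and G. Weiss, "Local stability in a transient Markov chain," arXiv:1511.06094.

[13] R. M. Loynes, "The stability of a queue with non-independent inter-arrival and service times," *Proc. Cambridge Philos. Soc.*, vol. 58, 1962.

[14] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, vol. 38, 1967.

[15] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, 1982.
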